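# Approximation Limits for Upper Degree-Constrained Partial Orientations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The partial orientation problem asks for a largest set of edges of a multigraph that can be directed within given in-degree and out-degree bounds. Gabow gave a $3/4$-approximation algorithm and proved MAXSNP-hardness, without an explicit constant. Cygan and Kociumaka improved the ratio to $4/5-\epsilon$. We show that ratio $77/78$ cannot be achieved in polynomial time unless NP $\subseteq$ BPP, even when every bound is 0 or 1. We then restrict the vertices to an arbitrary set $\mathcal T$ of pairs of bounds. Assuming P $\ne$ NP, the best approximation ratio on multigraphs is $1-\Theta(\gamma)$, where $\gamma$ is a simple parameter of $\mathcal T$ and the implied constants are absolute. In particular this determines the sets $\mathcal T$ for which the problem can be solved exactly.

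## 1 Introduction

Let $G=(V,E)$ be an undirected graph, possibly with parallel edges. Each vertex $v$ has a *type* $(\mathrm{in}(v),\mathrm{out}(v))$, whose entries are nonnegative integers or $\infty$. A *partial orientation* directs some of the edges. It is *feasible* if at most $\mathrm{in}(v)$ edges enter and at most $\mathrm{out}(v)$ edges leave each vertex $v$. The problem is to find a feasible partial orientation of maximum size. We denote that size by OPT.

Gabow [7] introduced the problem to model a two day program of classes. A vertex is a subject, and its type gives the room sizes on the two days. An edge is a student who wants two subjects, in either order. We ask how close to OPT an efficient algorithm can come, both in general and as a function of the room sizes.

### Previous Work

Hakimi [9] treats the case of unconstrained out-degrees, and Frank and Gyárfás [6] decide whether all edges can be oriented. Gabow [7] observes that matching solves the case where all bounds are 1, and remarks that he knows no exact algorithms for other natural subcases. He achieves ratio $3/4$ by LP rounding. Cygan and Kociumaka [3] achieve $4/5-\epsilon$ by local search.

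On the negative side, [7] proves MAXSNP-hardness and gives an example with integrality gap $5/4$. We know of no explicit inapproximability constant for the problem. For comparison, Chlebík and Chlebíková [2] show that ratios above $94/95$ are NP-hard for 3-dimensional matching, which contains our problem as a special case.

Constants of this kind are usually obtained from Håstad's theorem [10] using the *amplifiers* of Berman and Karpinski [1]. These graphs ensure that it never pays to give different values to copies of one variable. Another approach connects the copies at random and takes a union bound over all assignments. Trevisan [13] did this for large degrees, and [8] is a recent example. We take the second approach, at degree 4.

### Our Results

Our first result is that ratio $77/78$ is unattainable unless NP $\subseteq$ BPP. The graphs are simple, have maximum degree 4, and use only the types $(1,1)$, $(0,1)$ and $(1,0)$. The gap is wider than that of [2], although our reduction is randomized and theirs is not.

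Our second result concerns instances whose types all come from a fixed nonempty set $\mathcal T$, finite or infinite. Call a type *two-sided* if both entries are finite and positive. The *imbalance* of type $(a,b)$ is 0 if $a=b$. Otherwise it is $1-\min\{a,b\}/\max\{a,b\}$, where a finite number divided by $\infty$ is 0. Define

$$
\begin{aligned}
B&=\min\{a+b:(a,b)\in\mathcal T\text{ is two-sided}\},\\
\lambda&=\text{the supremum of the imbalances in }\mathcal T,\\
\gamma&=\min\{1/B,\ \lambda\}.
\end{aligned}
$$

Here $B=\infty$ if no type is two-sided. We show that ratio $1-32\gamma$ is achievable in polynomial time. When $\gamma>0$, ratio $1-c\gamma$ is NP-hard on multigraphs, for an absolute constant $c>0$.

So the problem is polynomial if every type has equal entries, or if no type is two-sided. These two cases follow easily from matching and flow theory. Unless P $=$ NP, no other set of types even admits an approximation scheme. As examples:

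- If all vertices have one type $(a,b)$ with $1\le a<b<\infty$, then $\gamma=1/(a+b)$.
- If the only restriction is that all bounds are at least $R\ge1$, then $\gamma=1/(2R)$.
- If $\mathcal T=\{(1,1),(R,R+1)\}$ with $R\ge 1$, then $\gamma=1/(R+1)$.

Section 2 proves the $77/78$ bound. Section 3 proves the lower bound for each $\mathcal T$, and Section 4 gives the algorithms that match it up to a constant factor. We do not determine the exact threshold of the unrestricted problem, and we have not tried to optimize $c$ or 32.

We write $(v,w)$ for an undirected edge and $vw$ for an arc. For a set of arcs $F$, the in-degree, out-degree and total degree of $v$ are $\rho_F(v)$, $\delta_F(v)$ and $d_F(v)$. A *source* has type $(0,1)$ and a *sink* has type $(1,0)$. Parallel edges are listed individually in the input.

## 2 The Basic Lower Bound

### 2.1 Approach

An *equation* has the form $x_1x_2x_3=b$, for three distinct $\pm1$ variables and a constant $b=\pm1$. Håstad [10] proves that for every $\epsilon>0$ it is NP-hard to distinguish the following two kinds of systems of equations.

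- In a *yes-system* some assignment satisfies at least a $1-\epsilon$ fraction of the equations.
- In a *no-system* every assignment satisfies at most a $1/2+\epsilon$ fraction.

We fix $\epsilon=10^{-5}$.

Each variable will be represented by many two-state gadgets called switches. The switches of a variable are tied together by equality tests, and parity tests for the equations are attached to them at random. Every gadget adds to OPT and so dilutes the gap. For this reason we use far too few equality tests to form an amplifier. We show instead that there are few ways to violate a small number of them, and that each way is very unlikely to pass most of the parity tests.

### 2.2 Gadgets

A *switch* is a path $u,w,v$ of three vertices of type $(1,1)$. Each of its ends $u,v$ has two more edges: an *in-slot*, which joins it to a source, and an *out-slot*, which joins it to a sink. The in-slot of $u$ and the out-slot of $v$ have *sign* $+1$. The other two slots have sign $-1$.

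In *state* $+1$ the path is directed from $u$ to $v$, and in state $-1$ from $v$ to $u$. A slot is *active* if its sign equals the state. Thus the two active slots extend the directed path at its ends.

The source or sink of each slot belongs to a *test*. There are two sorts.

A *link* is a single source or sink of degree 2. Its edges are a positive slot of one switch and a negative slot of another. It is *satisfied* if exactly one of these is active, that is, if the two switches have the same state. A cycle of switches and links is essentially the vertex gadget of [7], with the middle vertices $w$ inserted.

A *checker* consists of a source $s$, a sink $t$, a vertex $r$ that is either a source or a sink, and two vertices $z,\ell$ of type $(1,1)$. Its internal edges are

$$(s,t),\quad (s,z),\quad (t,z),\quad (r,z),\quad (z,\ell).$$

The vertices $s,t,r$ are its *ports*, and each is on exactly one slot. The checker is *satisfied* if an even number of its three slots are active. If the slots have signs $\sigma_i$ and their switches have states $\xi_i$, this means

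$$\xi_1\xi_2\xi_3=-\sigma_1\sigma_2\sigma_3. \tag{1}$$

Consider any graph assembled from these gadgets. The *quota* of a vertex $v$ is $\mathrm{in}(v)+\mathrm{out}(v)$, except that each leaf $\ell$ has quota 1. Let $W$ be half the sum of the quotas. For a feasible partial orientation $F$, the *deficiency* of $v$ is its quota minus $d_F(v)$. The deficiencies are nonnegative and sum to $2(W-|F|)$.

For an assignment $\xi$ of states to the switches, let $\mathrm{viol}(\xi)$ be the number of violated tests.

**Lemma 2.1** *(i) If $\xi$ satisfies every link, then $\mathrm{OPT}\ge W-3\,\mathrm{viol}(\xi)$.*

*(ii) $\mathrm{OPT}\le W-\frac12\min_\xi \mathrm{viol}(\xi)$.*

**Proof:** (i) Orient each switch according to its state, together with its active slots. All switch vertices and links meet their quotas.

Consider a satisfied checker. If none of its slots is active, orient $st$. Now, whether zero or two slots are active, exactly one port is unused. Direct the path formed by that port, $z$ and $\ell$, away from the port if it is a source and toward it otherwise. The checker then has no deficiency.

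In a violated checker leave the internal edges unoriented. Its total deficiency is at most 6.

(ii) Let $F$ be feasible. Give each switch a state that agrees with those of its two path edges that are oriented in $F$. This is possible since the middle vertex has type $(1,1)$. Call a slot *wrong* if it is active and unoriented, or inactive and oriented.

We claim the number of wrong slots of a switch is at most its total deficiency. Consider an end $u$, and let $w$ be the middle vertex.

- Suppose $(u,w)$ is oriented. It exhausts the bound that the inactive slot at $u$ would use, so that slot is not wrong. If the active slot is wrong, $u$ has deficiency 1.
- Suppose $(u,w)$ is unoriented. This edge causes one unit of deficiency at $w$, and we charge the inactive slot at $u$ to that unit. If the active slot is wrong, $u$ has deficiency at least 1.

This proves the claim.

Next, a test with no wrong slot and no deficiency is satisfied. This is clear for a link. In a checker the degrees sum to 6 and each oriented internal edge contributes 2, so an even number of slots are oriented. Each slot belongs to just one test. Hence $\mathrm{viol}(\xi)$ is at most the total deficiency $2(W-|F|)$. □

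The switches are grouped into blocks of constant size. Fix a 4-regular graph $H$ of girth at least 200, which exists by [4]. Let $J$ be its number of vertices. By Petersen's theorem its edges split into two 2-factors. Direct every cycle of both factors, and subdivide every arc into a directed path of length 4. The resulting digraph has $7J$ nodes and $8J$ arcs.

A *block* has a switch for each node and a link for each arc. An arc $pq$ from the first factor gives a source, on the positive in-slot of $p$ and the negative in-slot of $q$. An arc from the second factor gives a sink on the corresponding out-slots.

The slots not used by links are *free*. There are $3J$ switches with both in-slots free, and $3J$ others with both out-slots free. So a block has $3J$ free slots of each of the four *kinds* (in or out, positive or negative).

The next lemma limits the number of assignments that violate few links. Its proof is the classical high-temperature expansion of the Ising model, combined with a count of walks as in [5].

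**Lemma 2.2** *Let $L(\xi)$ be the number of links violated by $\xi$. Summing over the assignments to one block,*

$$\sum_\xi 7^{-L(\xi)}\le\left(2^7(4/7)^8e^{0.001}\right)^J.$$

**Proof:** The quantity $\frac47(1+\frac34\xi_p\xi_q)$ is 1 if $\xi_p=\xi_q$ and $1/7$ otherwise. Multiply these quantities over all links, expand, and sum over $\xi$. A set of links contributes only if it meets every switch an even number of times. Such sets correspond to the even subgraphs of $H$, the edge sets in which all degrees are even. So for $\tau=(3/4)^4=81/256$ the sum equals

$$2^{7J}(4/7)^{8J}\sum_{A\text{ even}}\tau^{|A|}.$$

Every even subgraph is an edge-disjoint union of cycles. Hence the last sum is at most $\prod_C(1+\tau^{|C|})\le\exp\sum_C\tau^{|C|}$, where $C$ ranges over the cycles of $H$. The number of cycles of length $k$ is at most $4J\cdot 3^{k-1}/(2k)\le J3^k$. Thus

$$\sum_C\tau^{|C|}\le J\sum_{k\ge200}\left(\frac{243}{256}\right)^k=J\cdot\frac{256}{13}\left(\frac{243}{256}\right)^{200}<0.001J. \qquad\square$$

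### 2.3 The Reduction

Take a system with $m$ equations and $n\le3m$ variables, each occurring in some equation. Let $M$ be the least positive multiple of $J$ such that

$$(144Mm+1)\,0.99^M\le1/2. \tag{2}$$

Clearly $M=O(\log (m+1))$. Set $K=12Mm$.

For each equation, with right-hand side $b$, we create $48M$ checkers. There are $M$ of them for each combination of the following choices:

- one of the 6 ways to assign the three variables to the ports $s,t,r$;
- one of the 4 ways to give the ports signs whose product is $-b$;
- one of the 2 types for $r$.

A source port needs an in-slot and a sink port needs an out-slot, in each case of the port's sign. So every port has a variable and a kind. A variable that occurs in $d$ equations gets $12Md$ ports of each kind. We give that variable $4Md/J$ blocks, which have $12Md$ free slots of each kind.

A *class* consists of the ports and free slots of one variable and one kind. In each of the $4n$ classes, independently, attach the slots to the ports by a uniformly random bijection. This completes the graph $G$. It is simple and has maximum degree 4. By (1), a checker is satisfied exactly when the states of its three switches satisfy its equation.

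$G$ has $K/J$ blocks, and hence $7K$ switches and $8K$ links. It has $4K$ checkers. Therefore

$$W=\tfrac12(6\cdot7+8+6\cdot4)K=37K,\qquad |E|=(6\cdot7+5\cdot4)K=62K.$$

For a yes-system, take a best assignment and give each switch the value of its variable. All links are satisfied, and at most $4\epsilon K$ checkers are violated. Lemma 2.1(i) shows that for every outcome of the random choices,

$$\mathrm{OPT}\ge(37-12\epsilon)K. \tag{3}$$

### 2.4 Soundness

Throughout this subsection the input is a no-system.

**Lemma 2.3** *Fix an assignment $\xi$ to all switches, and let $C(\xi)$ be the random number of checkers it violates. Then*

$$\mathbf E\big[7^{-C(\xi)}\big]\le(12K+1)^{4n}\,(4/7+2\epsilon)^{4K}.$$

**Proof:** For a variable $x$, let $f(x)$ be the average state of those of its switches that have free in-slots. Define $g(x)$ in the same way for out-slots.

Label each port with the state of the switch attached to it. Within a class, the labels are a uniformly random arrangement of a fixed multiset. A switch with a free slot has two of them, one of each sign. So this multiset has mean $f(x)$ in both in-classes of $x$, and mean $g(x)$ in both out-classes.

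Compare this with a second experiment, in which all ports get independent $\pm1$ labels with these same means. The first experiment is the second one conditioned on each class having its expected number of positive labels. A binomial variable with $N$ trials and integer mean has that mean as a mode, so it equals its mean with probability at least $1/(N+1)$. Each class has at most $12K$ ports. It therefore suffices to bound the expectation in the second experiment by $(4/7+2\epsilon)^{4K}$.

That expectation is a product over the checkers. A checker with variables $x_1,x_2,x_3$ at $s,t,r$ contributes the positive factor

$$\tfrac47+\tfrac37\,b\,f(x_1)\,g(x_2)\,h(x_3), \tag{4}$$

where $h=f$ if $r$ is a source and $h=g$ if $r$ is a sink.

Let $T(f_1,f_2,f_3)$ be the average of $b f_1(x_1)f_2(x_2)f_3(x_3)$ over all equations and all orderings of their variables. This is a symmetric trilinear form. Put $P(f)=T(f,f,f)$. For a $\pm1$ assignment, $P$ is the fraction of satisfied equations minus the fraction of violated ones, which is at most $2\epsilon$. Since $P$ is multilinear and odd, $|P|\le2\epsilon$ throughout $[-1,1]^n$.

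The average of $bf(x_1)g(x_2)h(x_3)$ over all checkers is therefore

$$\frac{T(f,g,f)+T(f,g,g)}2=\frac{8P\big(\frac{f+g}2\big)-P(f)-P(g)}6\le\frac{10\epsilon}3.$$

So the factors (4) have average at most $4/7+2\epsilon$. The arithmetic-geometric mean inequality completes the proof. □

**Lemma 2.4** *With probability at least $1-2^{-12m}$, $\mathrm{OPT}<36.525K$.*

**Proof:** We have $\mathrm{viol}(\xi)=L(\xi)+C(\xi)$, and $L(\xi)$ is not random. By Markov's inequality, the probability that some $\xi$ has $\mathrm{viol}(\xi)\le0.95K$ is at most

$$7^{0.95K}\sum_\xi7^{-L(\xi)}\,\mathbf E\big[7^{-C(\xi)}\big].$$

Apply Lemma 2.3, and then apply Lemma 2.2 to each of the $K/J$ blocks. This gives the upper bound

$$(12K+1)^{4n}\left(7^{0.95}\cdot\frac{2^{31}}{7^{12}}\cdot e^{0.001}(1+3.5\epsilon)^4\right)^K.$$

Since $\log_27>2.8073$ we have $2^{31}/7^{11.05}<0.986$. So the quantity in large parentheses is below $0.99$. Using $4n\le12m$, $K=12Mm$ and (2), the probability is at most $2^{-12m}$.

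Outside this event, Lemma 2.1(ii) gives $\mathrm{OPT}<(37-0.475)K$. □

We have $36.525<\frac{77}{78}(37-12\epsilon)$. So by (3), on a yes-system a $77/78$-approximation orients more than $36.525K$ edges. On a no-system this is impossible with high probability. Similarly, the least number of unoriented edges is at most $(25+12\epsilon)K$ in the first case, and with high probability exceeds $25.475K$ in the second. The ratio of these two numbers is greater than $54/53$. We have proved the following.

**Theorem 2.5** *Unless NP $\subseteq$ BPP, no polynomial-time algorithm, deterministic or bounded-error randomized, achieves approximation ratio $77/78$ for maximum partial orientation. Under the same assumption the minimum number of unoriented edges cannot be approximated within a factor $54/53$. Both statements hold for simple graphs of maximum degree 4 with types $(1,1)$, $(0,1)$ and $(1,0)$.*

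## 3 The Lower Bound for Restricted Types

A given set $\mathcal T$ need not contain sources, sinks or the type $(1,1)$. We simulate these by using up the spare capacity of other types. Our simulation directly controls only the in-degree and the total degree of a vertex. This suffices if we start from an instance where nearly all capacity must be used.

### 3.1 Tight Instances

We use Petrank's theorem [11] on 3-dimensional matching. An instance has three sets of $n$ elements each, and $m$ triples that take one element from each set. There are absolute constants $D$ and $\beta>0$ such that, when every element is in between 1 and $D$ triples, it is NP-hard to distinguish instances with $n$ disjoint triples from those with at most $(1-\beta)n$. Note that $m\le Dn$.

Construct a graph $G_0$ as follows. Each element $x$ of the first set becomes a source, and each element $y$ of the second set becomes a sink. An element $z$ of the third set that is in $d$ triples gets $d-1$ sources and $d-1$ sinks. Each triple $e=(x,y,z)$ gets two vertices $u_e,v_e$ of type $(1,1)$, joined by an edge. In addition $u_e$ is adjacent to $x$ and to the sinks of $z$, and $v_e$ is adjacent to $y$ and to the sources of $z$.

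$G_0$ has $m$ sources, $m$ sinks and $4m$ vertices in all. Its in-degree bounds sum to $3m$, and so do its out-degree bounds.

**Lemma 3.1** *If there are $n$ disjoint triples, $G_0$ has a feasible partial orientation of size $3m$. If $G_0$ has one of size $3m-\Delta$, there are at least $n-3\Delta$ disjoint triples.*

**Proof:** Given $n$ disjoint triples, direct the path $x,u_e,v_e,y$ for each of them. For each of the other $d-1$ triples containing $z$, direct a path from a source of $z$ through $v_e,u_e$ to a sink of $z$, using each source and sink once.

Conversely take a feasible partial orientation of size $3m-\Delta$. At most $2m$ of its arcs meet a source or sink, so at most $\Delta$ edges $(u_e,v_e)$ are unoriented. The unused capacity totals $2\Delta$. Call $e$ *regular* if $(u_e,v_e)$ is oriented and both its ends are on two arcs. At most $3\Delta$ triples are not regular.

Consider an element $z$ whose $d$ triples are all regular. Each of them that has the arc $v_eu_e$ uses one of the $d-1$ sources of $z$. So one of them has the arc $u_ev_e$, and hence uses its $x$ and its $y$. Select one such triple for each such $z$. The selected triples are disjoint. □

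### 3.2 Changing the Types

Suppose $\gamma>0$. Choose a two-sided type $(a,b)\in\mathcal T$ with $a+b=B$, and a type $(p,q)\in\mathcal T$ of imbalance at least $\lambda/2$. The two types may coincide. Reversing all arcs interchanges the entries of every type, so we can assume $p<q$. Since $p$ is a constant we can also assume $m\ge p$. Let $h=\min\{a,b\}-1$.

We enlarge $G_0$ to a graph $G_1$. Let $(i_v,o_v)$ denote the type of vertex $v$ in $G_0$. For each such $v$ do the following.

- Change the type of $v$ to $(a,b)$.
- Add a *partner* $v'$ of type $(a,b)$, joined to $v$ by $2h$ parallel edges.
- Join $v$ to $b-h-o_v$ new leaves of type $(a,b)$.
- Attach $a-h-i_v$ *supply edges* to $v$, and $a-h$ supply edges to $v'$.

The supply edges come from *reservoirs*. A reservoir is a pair of vertices of type $(p,q)$ joined by $2p$ parallel edges. One of its two vertices is the other end of at most $q-p$ supply edges. We use as few reservoirs as possible, so just one if $q=\infty$. Let $N$ be the number of new edges.

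**Lemma 3.2** *If $G_0$ has a feasible partial orientation of size $3m$, then $G_1$ has one of size $3m+N$. If $G_1$ has one of size $3m+N-\Delta$, then $G_0$ has one of size at least $3m-4\Delta$.*

**Proof:** For the first part, direct half of each bundle of partner or reservoir edges each way. Direct the supply edges away from the reservoirs, and the leaf edges toward the leaves. All bounds are respected.

For the second part, suppose $\pi$ new edges are unoriented, and let $F$ be the set of oriented edges of $G_0$. Thus $|F|=3m-\Delta+\pi$. Write $t^+=\max\{t,0\}$. The sums below range over vertices of $G_0$.

Vertex $v$ is on $a+b-i_v-o_v$ new edges, and no new edge meets two vertices of $G_0$. Hence

$$\sum_v(d_F(v)-i_v-o_v)^+\le\pi. \tag{5}$$

This implies $2|F|\le6m+\pi$, so $\pi\le2\Delta$.

Next let $Y$ be the set of vertices with $\rho_F(v)>i_v$. Let $X$ consist of $Y$, the partners of $Y$, and all reservoir vertices. Write $\mathrm{in}(X)$ for the sum of the in-degree bounds of $X$ in $G_1$. A reservoir contributes $2p$ to $\mathrm{in}(X)$ and has $2p$ edges. A vertex $v\in Y$ and its partner contribute $2a$, and have $2a-i_v$ partner and supply edges. So $X$ spans $\mathrm{in}(X)-\sum_{v\in Y}i_v$ new edges. All but at most $\pi$ of them are oriented, and each of those enters a vertex of $X$. Hence

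$$\sum_v(\rho_F(v)-i_v)^+\le\pi. \tag{6}$$

Since $\sum_v(i_v-\rho_F(v))=\Delta-\pi$, inequality (6) gives $\sum_v(i_v-\rho_F(v))^+\le\Delta$. Also

$$\delta_F(v)-o_v=(d_F(v)-i_v-o_v)+(i_v-\rho_F(v)).$$

With (5) this shows $\sum_v(\delta_F(v)-o_v)^+\le\pi+\Delta$.

So deleting at most $2\pi+\Delta$ arcs makes $F$ feasible for $G_0$. At least $3m-2\Delta-\pi\ge3m-4\Delta$ arcs remain. □

**Lemma 3.3** $3m+N\le89m/\gamma$.

**Proof:** Recall that $1/\gamma=\max\{B,1/\lambda\}$. Each vertex of $G_0$ has at most $h+b\le B$ partner and leaf edges. These total at most $4m/\gamma$.

Let $S$ be the number of supply edges. The imbalance of $(a,b)$ is at most $\lambda$, so $a-h=1+(a-b)^+\le1+\lambda B$. Hence

$$S\le S/\lambda\le8m(1/\lambda+B)\le16m/\gamma.$$

If $q$ is finite then $p/(q-p)\le2/\lambda$. So the reservoirs have at most $2p(1+S/(q-p))\le2p+4S/\lambda$ edges. The last bound also holds for $q=\infty$. Altogether $N\le84m/\gamma+2p$, and the lemma follows from $p\le m$ and $\gamma\le1$. □

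If there are $n$ disjoint triples, $G_1$ has a feasible partial orientation of size $3m+N$. If there are at most $(1-\beta)n$, Lemmas 3.1 and 3.2 show that its optimum is at most $3m+N-\beta n/12$. By Lemma 3.3 the relative gap is at least $\beta\gamma/(1068D)$. Taking $c=\beta/(1100D)$ gives the following.

**Theorem 3.4** *There is an absolute constant $c>0$ such that for every set of types $\mathcal T$ with $\gamma>0$, it is NP-hard to achieve approximation ratio $1-c\gamma$ on multigraphs with types in $\mathcal T$.*

## 4 Upper Bounds

We give one algorithm for each of the two terms in the definition of $\gamma$.

### Nearly Balanced Types

**Lemma 4.1** *Ratio $1-2\lambda$ can be achieved in polynomial time.*

**Proof:** Find a largest edge set $F$ in which each vertex $v$ has degree at most $\mathrm{in}(v)+\mathrm{out}(v)$. This is a capacitated $b$-matching problem [12], and $|F|\ge\mathrm{OPT}$. Using Euler tours, orient $F$ so that the in-degree and out-degree of each vertex differ by at most 1.

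Suppose the two bounds of $v$ are $a\le b$. Both degrees of $v$ are at most $b$, so only the bound $a$ can be violated, and only if $a<b$. If the degree it governs is $j\le b$, the excess is $j-a\le j(1-a/b)\le\lambda d_F(v)$. Deleting at most $2\lambda|F|$ arcs removes every excess. □

### Large Types

We use the relaxation (LP) of [7]. Each edge $(v,w)$ has variables $x_{vw},x_{wv}\ge0$ with $x_{vw}+x_{wv}\le1$. Each finite bound gives a degree constraint, and the objective is the sum of all variables.

Fix an optimum vertex $x$ of (LP), with value $O\ge\mathrm{OPT}$. An edge is *fractional* if its two variables are not both integers. The following is a standard counting argument of the kind used in [7].

**Lemma 4.2** *The positive variables of any set $A$ of fractional edges occur in at least $|A|$ tight degree constraints. At most $2O$ edges have a positive variable.*

**Proof:** Choose a direction for each edge of $A$ in the plane of its two variables. If they sum to 1, both are positive and we take $(1,-1)$. Otherwise take the unit vector of a positive variable. A small move either way preserves the constraints of that edge. If fewer than $|A|$ tight degree constraints were involved, some nontrivial combination of these directions would preserve all of them, and $x$ would not be a vertex.

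Now let $A$ consist of all fractional edges, and let $O'$ be their total weight. The bounds are integers, so each tight constraint counted above gets weight at least 1 from $A$. Each variable is in at most two degree constraints, so $|A|\le2O'$. Exactly $O-O'$ other edges have a positive variable. □

**Lemma 4.3** *A feasible partial orientation of size at least $(1-32/B)\,O$ can be found in polynomial time.*

**Proof:** Discard the edges with no positive variable. Call a vertex *heavy* if its type is two-sided and its remaining degree exceeds both of its bounds. All other vertices are *light*. A heavy vertex has degree greater than $B/2$, and the degrees sum to at most $4O$. So there are $k\le8O/B$ heavy vertices.

At each light two-sided vertex change one largest bound to $\infty$. This does not alter the feasible partial orientations of the remaining graph. Every light vertex now has a bound equal to 0 or $\infty$. Simplify (LP) in four steps, removing the variables of any edge that is oriented or discarded.

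(a) Consider the edges joining two heavy vertices. Orient the integral ones as $x$ does, and reduce the bounds accordingly. Discard the fractional ones. There are at most $2k$ of these by Lemma 4.2, so we lose weight at most $2k$.

(b) Delete each variable that is forced to 0 by a zero bound of a light vertex. If an edge still has two variables, each of its light ends has an infinite bound. The next two steps concern only these edges.

(c) Suppose both ends are light. If they can be named $v,w$ so that $\mathrm{out}(v)=\mathrm{in}(w)=\infty$, orient $vw$. This uses no finite bound and loses nothing. Otherwise both ends have infinite out-degree bounds, or both have infinite in-degree bounds. Call the two arcs an *out-pair* or an *in-pair* respectively.

(d) Suppose one end $v$ is heavy and the other end $w$ is light. If $\mathrm{out}(w)=\infty$, put the edge in the group $E^-(v)$ and call arc $wv$ *cheap*. Otherwise $\mathrm{in}(w)=\infty$. In that case put the edge in the group $E^+(v)$ and call $vw$ cheap. The cheap arcs of a group $A$ use only one finite bound, which is at $v$. Let $\phi_A$ be their total weight. Delete their variables and reduce that bound by $\lfloor\phi_A\rfloor$. Add the constraint that the other arcs of $A$ have total weight at most $|A|-\lfloor\phi_A\rfloor$.

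The restriction of $x$ is feasible for the resulting program. All right-hand sides are integers. Apart from the bounds 0 and 1 on single variables, each constraint limits the weight of a set of arcs. Divide these sets into two families. The first family consists of

- the arcs leaving $v$, for each $v$ with a finite out-degree bound;
- the remaining arcs of $E^-(v)$, for each heavy $v$;
- the out-pairs.

This family is laminar. Indeed the remaining arcs of $E^-(v)$ all leave $v$, and the arcs of an out-pair leave vertices with infinite out-degree bounds. The second family is defined symmetrically and is also laminar. The incidence matrix of a union of two laminar families is totally unimodular, by a theorem of Edmonds (see [12]). So we can find an integral solution at least as large as the restriction of $x$.

This solution leaves at least $\lfloor\phi_A\rfloor$ edges of each group $A$ unoriented. Orient exactly that many in the cheap direction, using the capacity reserved in (d). We lose less than 1 for each of the at most $2k$ groups. The total loss is at most $4k\le32O/B$. □

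Run both algorithms and keep the better solution. Together with Theorem 3.4 this gives our second result.

**Theorem 4.4** *Let $\mathcal T$ be any nonempty set of types, and consider maximum partial orientation on multigraphs with types in $\mathcal T$. Approximation ratio $1-32\gamma$ is achievable in polynomial time. In particular the problem is solved exactly when $\gamma=0$. When $\gamma>0$, ratio $1-c\gamma$ is NP-hard, where $c>0$ does not depend on $\mathcal T$.*

## References

[1] P. Berman and M. Karpinski, On some tighter inapproximability results, *Proc. 26th ICALP*, LNCS 1644 (1999), pp. 200–209.

[2] M. Chlebík and J. Chlebíková, Complexity of approximating bounded variants of optimization problems, *Theoret. Comput. Sci.* 354 (2006), pp. 320–338.

[3] M. Cygan and T. Kociumaka, Approximating upper degree-constrained partial orientations, *Proc. APPROX/RANDOM* (2015), pp. 212–224; arXiv:1408.6157.

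[4] P. Erdős and H. Sachs, Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl, *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe* 12 (1963), pp. 251–257.

[5] M.E. Fisher, Critical temperatures of anisotropic Ising lattices II: General upper bounds, *Phys. Rev.* 162 (1967), pp. 480–485.

[6] A. Frank and A. Gyárfás, How to orient the edges of a graph?, *Combinatorics*, Colloq. Math. Soc. János Bolyai 18, North-Holland (1978), pp. 353–364.

[7] H.N. Gabow, Upper degree-constrained partial orientations, *Proc. 17th ACM-SIAM Symp. on Discrete Algorithms* (2006), pp. 554–563.

[8] M. Ghosh, Inverse-linear and inverse-square gains over threshold rounding at bounded degree: Reasonable Boolean 2-CSPs and beyond, arXiv:2611.32030 (2026).

[9] S.L. Hakimi, On the degrees of the vertices of a directed graph, *J. Franklin Institute* 279 (1965), pp. 290–308.

[10] J. Håstad, Some optimal inapproximability results, *J. ACM* 48 (2001), pp. 798–859.

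[11] E. Petrank, The hardness of approximation: Gap location, *Computational Complexity* 4 (1994), pp. 133–157.

[12] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[13] L. Trevisan, Non-approximability results for optimization problems on bounded degree instances, *Proc. 33rd ACM Symp. on Theory of Computing* (2001), pp. 453–461.
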